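# Distribution-dependent Lower Bounds for Tuning Best Subset Selection Across Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Goyal and Sharma (2025) give bounds for tuning L1 and L2 penalties across regression tasks that do not grow with the feature dimension $d$ on "nice" distributions. They ask whether niceness helps in the same way for the L0 penalty, that is, for best subset selection. We show that it need not, even for well-specified tasks with standard Gaussian inputs, Gaussian noise and any number $n\ge Cd$ of training examples.

With $T$ tasks and one validation example per task, the uniform convergence rate on an explicit Gaussian distribution is $\Theta(\min\{1,\sqrt{\log d/T}\})$. This is also the worst-case rate over all distributions. On the same distribution, empirical risk minimization needs $\Omega(\log d)$ tasks to guarantee a small constant excess risk, while ridge regression needs $O(1)$.

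The cause is an instability of the solution path. For a signal with $s$ equal nonzero coefficients, the path visits $\Omega(\sqrt{s/\log s})$ supports that pairwise differ in $\Omega(s)$ features, however large $n$ is. We prove this by reducing to a mean-field spin glass and showing that its ground state changes macroscopically when a uniform external field moves by $O(\sqrt{\log s/s})$.

## 1 Introduction

Best subset selection fits inputs $X\in\mathbb R^{d\times n}$ and outputs $y\in\mathbb R^n$ by
$$\hat w_\lambda\in\arg\min_w\ \|X^\top w-y\|^2+\lambda\|w\|_0 .$$
When $T$ related tasks are available, one can choose $\lambda$ by minimizing their average validation loss. We study how many tasks this empirical risk minimizer (ERM) needs.

For the lasso and the elastic net, distribution-independent guarantees grow linearly with $d$ [2, 3]. Balcan, Goyal and Sharma [1] assume i.i.d. examples within each task and obtain bounds governed by the conditioning of the design. For the L0 penalty they prove a worst-case bound of $\tilde O(d/\varepsilon^2)$ tasks. They leave open whether nicer distributions need fewer tasks than worst-case ones [1, Section 6 and Appendix C].

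There is good reason to expect that they do. For an orthogonal design, best subset selection is hard thresholding, so its supports are nested. A Gaussian design approaches an orthogonal one as $n$ grows.

This reasoning fails when many coefficients have the same magnitude. Near their common threshold, the small empirical correlations between features decide which features are kept. Increasing $n$ reduces the relative width of this range of penalties, but it does not simplify the path inside the range. A search over all $\lambda$ still finds it.

**Summary of contributions.**

- We show that the best subset path on a Gaussian design contains polynomially many solutions that are pairwise far apart (Theorem 3.1).
- We show that the uniform convergence rate on this distribution matches the worst-case rate (Theorem 4.2). The matching upper bound is an elementary observation that replaces the $d$ of [1] by $\log d$ (Proposition 4.1).
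- We show that ERM itself overfits. With a small multiple of $\log d$ validation examples in total, it has constant excess risk with high probability (Theorem 4.3).

**Technical novelty.** Worst-case lower bounds for tuning design a data matrix whose solution path oscillates. Our data matrix is i.i.d. Gaussian, so we must find the oscillations in a random quadratic function on $\{0,1\}^s$. This takes two steps.

1. A cavity argument with a union bound shows that the function has a near-maximizer far from its maximizer. The objective gap is $O(\log s)$, and the failure probability is polynomially small.
2. Changing $\lambda$ perturbs the function in one fixed direction, so results about random perturbations do not apply. We condition on the function up to a relabeling of the hypercube. Under this conditioning, the fixed direction becomes random.

### 1.1 Informal results and key insights

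**Theorem 1.1 (Informal Theorem 3.1).** *Let the inputs and noise be standard Gaussian, and let the ground truth have $s$ coefficients equal to $1/\sqrt s$. For all sufficiently large $n$, with high probability, the best subset path visits $\Omega(\sqrt{s/\log s})$ supports that pairwise differ in $\Omega(s)$ features.*

A nested family of subsets of $[s]$ contains only $O(1)$ such sets.

**Theorem 1.2 (Informal Theorems 4.2 and 4.3).** *Take $s=\lfloor d^{1/10}\rfloor$, any $n\ge Cd$, and one validation example per task. For small $\varepsilon$, estimating the expected validation loss to accuracy $\varepsilon$, uniformly in $\lambda$, by the empirical loss takes $\Theta(\log d/\varepsilon^2)$ tasks. Guaranteeing a small constant excess risk for ERM takes $\Theta(\log d)$ tasks. Both orders are the same as in the worst case.*

The inputs here are isotropic and sub-Gaussian, with independent entries of bounded density, and the Gram matrix can be arbitrarily well conditioned. None of these properties can therefore give a dimension-free guarantee for the L0 penalty.

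### 1.2 Related work

**Tuning across tasks.** The setting is due to Balcan et al. [2], and [3] gives a tight pseudo-dimension bound for the elastic net. Recent lower bounds cover structured losses with several hyperparameters [4] and the fat-shattering dimension of ridge tuning [5, Theorem N.3]. They use specially constructed instances. We know of no earlier dimension-dependent lower bound for tuning the L0 penalty on Gaussian tasks.

**Instability of subset selection.** Breiman [6] argued, through heuristics and simulations, that subset selection is unstable and that this makes it harder to tune than ridge regression. Our results give a rigorous instance of that claim. The piecewise constant structure of the L0 path, which gives our upper bound, is well known; see [7].

**Chaos in spin glasses.** Chatterjee [8] proved chaos under perturbation of the couplings and used it to find distant near-maximizers. Chen, Handschy and Lerman [9] proved the zero-temperature version for perturbations of fixed size. They mention chaos in the external field as a missing ingredient in their open questions. Chen [10] treats fixed-size perturbations of a random field at positive temperature.

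Using the non-rigorous replica method, Le Doussal, Müller and Wiese [11] predict that the ground state of $s$ spins rearranges under field changes of order $s^{-1/2}$. Theorem 3.3 reaches that scale up to a factor $\sqrt{\log s}$. It concerns $\{0,1\}$ spins in a Gaussian field, so it does not settle the question for the model in [9, 11].

**Borrowed ideas.** We use the cavity method [12], stability arguments based on flipping weakly held spins [13], and gauge transformations [14]. We also use the decomposition of an Ising measure into product measures as in [15], and small changes of measure in the spirit of [16]. Our reduction rests on the Gaussian approximation of Wishart matrices [17] and an isolation argument [18].

## 2 Problem setting and notation

We use the well-specified model of [1]. Each of $T$ independent tasks has $n$ training and $n_v$ validation examples, drawn independently as
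$$x\sim N(0,I_d),\qquad y=x^\top w^*+\epsilon,\qquad \epsilon\sim N(0,1),\qquad w^*=\tfrac1{\sqrt s}(\underbrace{1,\dots,1}_{s},0,\dots,0).$$
Signal and noise both have variance one. By symmetry, each task could instead have its own random support and signs.

The loss is $l(\hat y,y)=\psi(\hat y-y)$, where $\psi(u)=\min\{u^2,1\}$. It is bounded by $1$ and $2$-Lipschitz, as [1] requires. Ties in the definition of $\hat w_\lambda$ are broken toward smaller supports, and then by a fixed rule that does not depend on $\lambda$.

Write $S$ for the sample of tasks and $N=n_vT$. Let $l_v(\lambda,S)$ be the average loss over the $N$ validation examples, each predicted by the estimator trained on its own task. Set
$$l_v(\lambda)=\mathbb E\,l_v(\lambda,S),\qquad \lambda_{ERM}\in\arg\min_{\lambda\ge0}l_v(\lambda,S),\qquad U(S)=\sup_{\lambda\ge0}|l_v(\lambda)-l_v(\lambda,S)|.$$
The excess risk of ERM is at most $2U(S)$.

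**Assumption 1.** For a sufficiently large absolute constant $C_0$,
$$d\ge C_0,\qquad d^{1/20}\le s\le d,\qquad n\ge C_0\max\{d,s^{10}\}.$$

The choice $s=\lfloor d^{1/10}\rfloor$ is allowed for every $n\ge C_0d$. The dense choice $s=d$ is allowed for every $n\ge C_0d^{10}$.

The letters $c,C$ denote positive absolute constants that may change from line to line, and $s$ is always sufficiently large. For $v\in\{0,\pm1\}^s$, we write $|v|$ for its number of nonzero entries. We identify binary vectors with sets. Matrix norms are operator norms.

Comparing the objectives at two penalties gives the following fact:

**(M)** As $\lambda$ increases, $\|\hat w_\lambda\|_0$ does not increase and $\|X^\top\hat w_\lambda-y\|$ does not decrease.

## 3 Instability of the best subset path

Define
$$\lambda(t)=\frac ns+2t\sqrt{\frac ns}.$$
For an orthogonal design without noise, all $s$ true features would leave the model together at $\lambda(0)$.

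**Theorem 3.1.** *There are absolute constants $a,c,C>0$ such that the following holds under Assumption 1. Let $m=\lfloor c\sqrt{s/\log s}\rfloor$ and $\hat w_i=\hat w_{\lambda(i/m)}$ for $i\in[m]$. With probability at least $1-s^{-1/2}$ over a training set, one can remove at most $C$ indices so that all remaining $i\ne j$ satisfy*
$$|\operatorname{supp}\hat w_i\,\triangle\,\operatorname{supp}\hat w_j|\ge as,\qquad \|\hat w_i-\hat w_j\|\ge\tfrac12\sqrt a,\qquad \|\hat w_i-w^*\|\le\tfrac32 .$$

The proof passes through the following model, in which $z_j=1$ means that feature $j$ is dropped.

**Definition 1 (Quadratic model).** Let $J$ be a symmetric $s\times s$ matrix with zero diagonal and i.i.d. $N(0,1/s)$ entries above the diagonal. Let $h=\mu+\xi$, where $\xi\sim N(0,I_s)$ is independent of $J$ and $\mu$ is deterministic. We call $(J,h)$ a *$K$-model* if $\|\mu\|_\infty\le K$. Set
$$H_t(z)=\tfrac12z^\top Jz+h\cdot z+t|z|,\qquad z\in\{0,1\}^s .$$
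For fixed $t$, the maximizer $z(t)$ is almost surely unique.

**Lemma 3.2 (Reduction).** *Under Assumption 1, one can define $\mu,J,h$ from the training set so that $(J,h)$ is a $1$-model conditionally on $\mu$, with the following property. Fix at most $\sqrt s$ values $t\ge-\frac14\sqrt{n/s}$. With probability at least $1-Cs^{-3/4}$, each of them satisfies*
$$\operatorname{supp}\hat w_{\lambda(t)}=[s]\setminus z(t),\qquad \big\|w^*-\hat w_{\lambda(t)}-z(t)/\sqrt s\big\|\le 1/s,$$
*where $z(t)$ is padded with zeros.*

**Theorem 3.3 (Chaos in a uniform field).** *There are absolute constants $a,c,C,C_1>0$ such that the following holds in every $1$-model. Let $1\le q\le s^{1/3}$ be an integer, let $\delta_0\ge C_1\sqrt{q/s}$, and let $t,t'\in[0,1]$ satisfy $t'-t\ge\delta_0$. Then*
$$\Pr\Big(|z(t')-z(t)|\le as\ \text{ and }\ |z(t'+\delta_0)|-|z(t')|\le as\Big)\le Cse^{-cq}.$$

We prove Theorem 3.3 in Appendix B and Lemma 3.2 in Appendix C.

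*Proof of Theorem 3.1.* Take $q=\lceil C'\log s\rceil$, with $C'$ so large that the bound in Theorem 3.3 is at most $s^{-2}$. Choose the constant in $m$ so that $\delta_0=1/m$ is admissible.

Remove every index $j$ with $|z((j+1)/m)|-|z(j/m)|>as$. Since $|z(t)|$ is nondecreasing and at most $s$, we remove at most $1/a$ indices.

Apply Theorem 3.3, conditionally on $\mu$, to each of the at most $s$ pairs $i<j$. With probability at least $1-1/s$, all remaining pairs have $|z(i/m)-z(j/m)|>as$. Lemma 3.2 now gives the three conclusions. ∎

## 4 Sample complexity of tuning the L0 penalty

We begin with the worst case.

**Proposition 4.1.** *For $d\ge2$ and every distribution over tasks, $\mathbb E\,U(S)\le C\min\{1,\sqrt{\log d/T}\}$.*

*Proof.* The vector $\hat w_\lambda$ minimizes the residual among vectors with its support size. By our tie-breaking rule, that size therefore determines it. By (M), it changes at most $d$ times as $\lambda$ increases.

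Thus $k$ tasks produce at most $kd+1$ loss vectors, and they can be shattered only if $2^k\le kd+1$. The pseudo-dimension is $O(\log d)$, and Fact A.5 applies. ∎

### 4.1 Uniform convergence on Gaussian tasks

Call a training set *good* if the conclusion of Theorem 3.1 holds for it. For $i\in[m]$, the residual on a validation example is
$$y-x^\top\hat w_i=g\cdot u_i,\qquad g=(\epsilon,x)\sim N(0,I_{d+1}),\qquad u_i=(1,\,w^*-\hat w_i).$$
For a good training set, the retained indices satisfy
$$\|u_i\|\le2,\qquad \|u_i-u_j\|\ge\rho:=\sqrt a/2\quad(i\neq j). \tag{1}$$

**Theorem 4.2.** *Under Assumption 1, for all $T,n_v\ge1$,*
$$\mathbb E\,U(S)\ge c\min\Big\{1,\sqrt{\frac{\log d}{n_vT}}\Big\}.$$

*Proof.* By Markov's inequality, with probability at least $1/2$ there are at least $3T/4$ good training sets. Condition on such training sets. Discard every index that is removed in more than $T/8$ of the good sets. This discards $O(1)$ indices, so at least $m/2$ remain. Each remaining pair satisfies (1) in at least $T/2$ tasks.

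When (1) holds, $u_i$ and $u_j$ are linearly independent, because they are distinct and both have first coordinate $1$. Hence $\psi(g\cdot u_i)-\psi(g\cdot u_j)$ has positive variance. This variance is a continuous function of the Gram matrix of $w^*-\hat w_i$ and $w^*-\hat w_j$, which ranges over a fixed compact set. It is therefore at least an absolute constant $v>0$.

Let $f_{ki}$ be the loss of index $i$ on validation example $k\in[N]$. Let $f'_{ki}$ be the same loss on an independent copy of the validation data, and put $D_{ki}=f_{ki}-f'_{ki}\in[-1,1]$. For remaining indices $i\ne j$, the sum $\sum_k(D_{ki}-D_{kj})^2$ has independent terms in $[0,4]$ and mean at least $vN$. By a Chernoff bound, it is below $vN/2$ with probability at most $e^{-vN/32}$.

Suppose first that $N\ge100/v$. Keep $m'=\lfloor\min\{m/2,e^{vN/100}\}\rfloor$ of the remaining indices. With probability at least $1/2$, their vectors $(D_{ki})_k$ are pairwise at distance at least $\sqrt{vN/2}$. Also $\log m'\ge c\min\{\log d,N\}$. For independent random signs $\sigma_k$, symmetry and Fact A.3 give
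$$2N\,\mathbb E\,U(S)\ge\mathbb E\max_i\sum_kD_{ki}=\mathbb E\max_i\sum_k\sigma_kD_{ki}\ge c\min\{\sqrt{N\log d},N\},$$
where the expectations are conditional on the training sets.

If $N<100/v$, take two remaining indices, and let $D$ be the difference between their values of $l_v(\lambda,S)-l_v(\lambda)$. Then $|D|\le2U(S)\le2$ and $\mathbb ED^2\ge v/(2N)$. Hence $\mathbb E\,U(S)\ge v/(8N)\ge c$. ∎

### 4.2 Excess risk of ERM

**Theorem 4.3.** *There are absolute constants $\kappa,c>0$ such that the following holds under Assumption 1. If $\frac\kappa2\log d\le n_vT\le\kappa\log d$, then with probability at least $1-d^{-c}$ every empirical minimizer satisfies*
$$l_v(\lambda_{ERM})-\inf_\lambda l_v(\lambda)\ge c .$$

The proof uses the following lemma, proved in Appendix D. It shows that one of many separated predictors will fit the validation noise.

**Lemma 4.4.** *For every $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. Let $N\ge C_\rho$ and $m\ge e^{C_\rho N}$. Let the vectors $u_{ki}$, for $k\in[N]$ and $i\in[m]$, satisfy $\|u_{ki}\|\le2$ and $\|u_{ki}-u_{kj}\|\ge\rho$ for $i\ne j$. If $g_1,\dots,g_N$ are independent standard Gaussian vectors, then with probability at least $1-e^{-cN}$,*
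$$\min_i\frac1N\sum_k\psi(g_k\cdot u_{ki})\le0.1 .$$

*Proof of Theorem 4.3.* In this proof, "with high probability" means with probability $1-O(d^{-c})$.

*Some penalty has empirical loss at most $0.1$.* Take $\rho$ from (1) and $\kappa=1/(100C_\rho)$. With high probability all $T$ training sets are good. At least $m-CT\ge d^{1/100}\ge e^{C_\rho N}$ indices are then retained in every task. Lemma 4.4 gives, with high probability,
$$\min_\lambda l_v(\lambda,S)\le0.1. \tag{2}$$

*Splitting the penalties.* Let $K\ge5$ be a constant to be chosen, and put $\lambda_0=\lambda(-K)$ and $z=z(-K)$. With high probability $\|J\|\le3$ and $\|\xi\|\le2\sqrt s$. Then
$$0\le H_{-K}(z)\le(\tfrac52-K)|z|+2\sqrt{s|z|},\qquad\text{so}\qquad |z|\le16s/K^2. \tag{3}$$
Lemma B.1, applied to a $(K+1)$-model, gives $\chi s\le\xi\cdot z\le2\sqrt{s|z|}$ with high probability. So $|z|\ge c_Ks$ for some $c_K>0$.

By Lemma 3.2 and (M), every $\hat w_\lambda$ with $\lambda\ge\lambda_0$ has at most $s-|z|$ nonzero entries. Therefore
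$$\|\hat w_\lambda-w^*\|^2\ge c_K\qquad\text{for all }\lambda\ge\lambda_0. \tag{4}$$

For smaller penalties, write $G=XX^\top/n$, $b=X\epsilon/n$ and $e=w^*-w$, where $\epsilon$ is now the vector of training noise. Then
$$R(w):=\tfrac1n\big(\|X^\top w-y\|^2-\|\epsilon\|^2\big)=e^\top Ge+2b\cdot e. \tag{5}$$
On the event of Fact A.2(b), we have $\frac14\|e\|^2-4\|b\|^2\le R(w)\le3\|e\|^2+\|b\|^2$. By (M), $R(\hat w_\lambda)\le R(\hat w_{\lambda_0})$ for $\lambda\le\lambda_0$. Together with (3) and Lemma 3.2, this gives
$$\|\hat w_\lambda-w^*\|^2\le\eta:=C(K^{-2}+s^{-2}+d/n)\qquad\text{for all }\lambda\le\lambda_0. \tag{6}$$
Both (4) and (6) hold with high probability, for all $T$ tasks simultaneously.

*ERM selects a penalty above $\lambda_0$.* Condition on training sets that satisfy (6). The penalties $\lambda\le\lambda_0$ produce at most $dT+1\le d^2$ tuples of estimators. For each tuple, the sum of $(x^\top(\hat w_\lambda-w^*))^2$ over the validation examples is stochastically at most $\eta\chi_N^2$. We have
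$$\Pr(\chi^2_N\ge2N+9\log d)\le d^{-3},\qquad \log d\le2N/\kappa.$$
By a union bound and the Lipschitz property of $\psi$, with high probability
$$l_v(\lambda,S)\ge\frac1N\sum_k\psi(\epsilon_k)-2\sqrt{\eta(2+18/\kappa)}\qquad\text{for all }\lambda\le\lambda_0 .$$
The first term exceeds $0.3$ with high probability, since $\Pr(|\epsilon_k|\ge1)>0.31$. Choose $K$, and then $C_0$, so that the second term is at most $0.1$. Comparing with (2) gives $\lambda_{ERM}>\lambda_0$.

*These penalties have large risk.* We have $l_v(\lambda)=\mathbb E\,\Psi(\|\hat w_\lambda-w^*\|^2)$, where $\Psi(r)=\mathbb E\,\psi(N(0,1+r))$ is continuous and strictly increasing. By (4),
$$l_v(\lambda)\ge\Psi(0)+\tfrac12\big(\Psi(c_K)-\Psi(0)\big)\qquad\text{for every }\lambda\ge\lambda_0.$$
On the other hand, (3) with $\frac14\sqrt{n/s}$ in place of $K$ gives $z(-\frac14\sqrt{n/s})=0$. The corresponding penalty is $n/(2s)$, so Lemma 3.2 gives $l_v(n/(2s))\le\Psi(s^{-2})+s^{-1/2}$. This tends to $\Psi(0)$ as $s$ grows. ∎

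**Discussion and comparison with previous work.**

1. For bounded $n_v$, Proposition 4.1 and Theorem 4.2 match for every $T$. The pseudo-dimension bound $O(d)$ of [1] can thus be improved to $O(\log d)$, and Gaussian data allow no further improvement of the resulting rate.
2. The lower bounds are specific to the estimator. On the same distribution, ridge regression has $\mathbb E\,U(S)\le C/\sqrt T$ (Appendix E).
3. The examples in [1] scale the inputs to have covariance proportional to $I_d/d$ while keeping $\mathbb E\|w^*\|^2$ bounded. Their signal variance is then $O(1/d)$, whereas ours is one. With their input scaling, our example has $\|w^*\|^2=d$ and the same predictions. This is why Appendix E proves the ridge comparison directly.

## 5 Discussion and future work

Arbitrarily good conditioning does not make the best subset path simple, and tuning on Gaussian tasks can need as many tasks as in the worst case.

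Our lower bounds concern ERM and uniform convergence, the quantities analyzed in [1]. They do not apply to every tuning rule: a rule that knows our distribution can output $\lambda=n/(2s)$. Theorem 4.3 also treats only constant accuracy.

Two questions remain. One is whether the path is equally unstable for a dense Gaussian ground truth with $n$ proportional to $d$, where our reduction does not apply. The other is whether about $\log d$ validation examples per task restore a dimension-free rate for all Gaussian tasks.

## Appendix A: Background

Besides Chernoff and chi-squared tail bounds, we use the following standard facts.

**Fact A.1 (Gaussian concentration).** Let $f$ be an $L$-Lipschitz function of a standard Gaussian vector, and let $M$ be its mean or a median. For $u>0$, each of $\Pr(f\ge M+u)$ and $\Pr(f\le M-u)$ is at most $e^{-u^2/(2L^2)}$.

**Fact A.2 (Random matrices; see [19]).**

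(a) In Definition 1, for large $s$, we have $\mathbb E\|J\|\le3$ and $\Pr(\|J\|>3)\le e^{-cs}$. For each $A\subseteq[s]$,
$$\Pr\big(\|J_{AA}\|>C(\sqrt{|A|/s}+u)\big)\le4e^{-su^2}.$$
A union bound gives the following consequence. For each $\eta>0$ and all sufficiently small $a_0>0$, with probability $1-e^{-\Omega(s)}$ we have $\|J_{AA}\|\le\eta$ for all $|A|\le2a_0s$.

(b) Under Assumption 1, let $E=XX^\top/n-I$ and $b=X\epsilon/n$. With probability at least $1-1/d$, we have $\|E\|\le\frac12$ and $\|b\|\le C\sqrt{d/n}$, and every entry of $E$ and $b$ has magnitude at most $C\sqrt{\log d/n}$.

**Fact A.3 (Sudakov minoration for signs [20]).** If $D_1,\dots,D_m\in[-1,1]^N$ are pairwise at Euclidean distance at least $A$, and $\sigma$ is uniform on $\{\pm1\}^N$, then $\mathbb E\max_i\sigma\cdot D_i\ge c\min\{A\sqrt{\log m},A^2\}$.

**Fact A.4 (Gebelein [21]).** If $Z,Z'$ are jointly Gaussian with correlation $\varrho$, then the correlation of any two square-integrable functions $f(Z)$ and $f'(Z')$ is at most $|\varrho|$.

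**Fact A.5 (Uniform convergence [22]).** For a $[0,1]$-valued class of pseudo-dimension at most $V\ge1$, the expected uniform deviation on $T$ i.i.d. samples is at most $C\sqrt{V/T}$.

## Appendix B: Proofs for the quadratic model

Write
$$H=H_0,\qquad z^*=z(0),\qquad \Delta(z)=H(z^*)-H(z),\qquad F(h)=\max_z\big(\tfrac12z^\top Jz+h\cdot z\big).$$

### B.1 Response to a small random field

**Lemma B.1.** *For every $K$ there are $\chi,c'\in(0,1)$ such that every $K$-model with $s$ sufficiently large satisfies $\Pr(\xi\cdot z^*\ge\chi s)\ge1-e^{-c's}$.*

*Proof.* Evaluating the objective with field $\mu$ at $z^*$ gives $\xi\cdot z^*\ge F(\mu+\xi)-F(\mu)$.

Let $z^0$ attain $F(\mu)$. It depends only on $J$. Set $v_j=1-2z_j^0$ if $(1-2z^0_j)\xi_j\ge K+6$, and $v_j=0$ otherwise. Given $J$, each $v_j$ is nonzero with probability $p=\Pr(N(0,1)\ge K+6)$. Evaluating at $z^0+v$ gives
$$F(\mu+\xi)-F(\mu)\ge\xi\cdot z^0+\xi\cdot v+v\cdot(Jz^0+\mu)+\tfrac12v^\top Jv.$$
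The expectation of the right side is at least
$$ps\big[(K+6)-(\mathbb E\|J\|+K)-\tfrac12\mathbb E\|J\|\big]\ge ps.$$
The left side is $C\sqrt s$-Lipschitz in the standard Gaussian variables $\sqrt sJ_{ij}$ and $\xi_j$. Fact A.1 gives the claim with $\chi=p/2$. ∎

For the rest of this appendix, $\chi$ is the constant for $K=3$. Put $\gamma=\chi/4$. For an integer $1\le q\le s^{1/3}$, put $\tau=\sqrt{q/s}$, so that $\tau\le s^{-1/3}$.

**Lemma B.2.** *In a $3$-model, let $g\sim N(0,I_s)$ be independent of $(J,h)$. With probability at least $1-Ce^{-cq}$, some $z\in\{0,1\}^s$ satisfies*
$$\Delta(z)\le9q,\qquad \tau g\cdot(z-z^*)-\Delta(z)\ge\gamma q. \tag{7}$$

*Proof.* For $i=1,2$, define
$$\beta_i=1-\sqrt{1-i^2\tau^2},\qquad \xi^{(i)}=(1-\beta_i)\xi+i\tau g,\qquad D_i=F(\mu+\xi^{(i)})-F(\mu+\xi).$$
Then $i^2\tau^2/2\le\beta_i\le i^2\tau^2$, and $\xi^{(i)}$ is standard Gaussian.

The half-sum and half-difference of $\xi^{(i)}$ and $\xi$ are independent. The coordinates of the half-difference have variance $\beta_i/2\le2\tau^2$. Given $J$ and the half-sum, $D_i$ is an odd, $2\sqrt s$-Lipschitz function of the half-difference, so Fact A.1 applies with mean zero.

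Let $z$ attain $F(\mu+\xi^{(1)})$. Using also Lemma B.1, with probability at least $1-Ce^{-cq}$ we have
$$|D_1|,\ |D_2|,\ |\tau g\cdot z^*|\le\chi q/20,\qquad \|\xi\|,\|g\|\le2\sqrt s,\qquad \xi^{(1)}\cdot z\ge\chi s.$$
Since $\|\xi^{(1)}-\xi\|\le4\tau\sqrt s$, it follows that $0.8\chi s\le\xi\cdot z\le2s$. Now
$$D_1=-\Delta(z)-\beta_1\xi\cdot z+\tau g\cdot z,\qquad D_2\ge-\Delta(z)-\beta_2\xi\cdot z+2\tau g\cdot z.$$
The first relation gives
$$\tau g\cdot(z-z^*)-\Delta(z)=D_1-\tau g\cdot z^*+\beta_1\xi\cdot z\ge0.3\chi q.$$
The two relations together give $\Delta(z)\le D_2-2D_1+\beta_2\,\xi\cdot z\le9q$. ∎

### B.2 A distant near-maximizer

**Lemma B.3.** *There are absolute constants $a_0,c_0,C>0$ such that, in a $3$-model, with probability at least $1-Cse^{-c_0q}$ some $z$ has $\Delta(z)\le9q$ and $|z-z^*|\ge a_0s$.*

The idea is as follows. If all near-maximizers are close to $z^*$, then many coordinates are cheap to flip. Flipping $q$ of them exposes the other coordinates to an almost fresh Gaussian field of size $\tau$. By Lemma B.2, reoptimizing then gains more than the flips cost, which contradicts the optimality of $z^*$.

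*Proof.* Set $\eta=\gamma/100$, and take $a_0$ small enough for Fact A.2(a) and for the conditions below. Let $\mathcal A$ be the event, determined by $(J,\xi)$, that:

- $\|J\|\le3$, $\|\xi\|\le2\sqrt s$, and $\|J_{AA}\|\le\eta$ whenever $|A|\le2a_0s$;
- with probability at least $0.95$ over $g$, we have $\|g\|_\infty\le\log s$ and (7) has a solution.

By Lemma B.2 and Markov's inequality, $\Pr(\mathcal A^c)\le Ce^{-cq}$.

Let $k^*=\max\{|z-z^*|:\Delta(z)\le9q\}$. On $\mathcal A$, (7) implies $\gamma q\le\tau k^*\log s$. So it suffices to prove
$$\Pr(\mathcal A,\ k^*=k)\le2e^{-q} \tag{8}$$
for each integer $k\le a_0s$ with $q/k\le\tau\log s/\gamma$. Note that this bound on $q/k$ tends to zero. Fix such a $k$. In Steps 1 and 2, assume that $\mathcal A$ holds and $k^*=k$.

*Step 1: many coordinates are cheap to flip.* Let $\phi=Jz^*+h$. No single flip improves $z^*$, so $(1-2z_j^*)\phi_j\le0$ for all $j$. Whenever $z^*+v\in\{0,1\}^s$, we therefore have
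$$\Delta(z^*+v)=\sum_{j\in\operatorname{supp}v}|\phi_j|-\tfrac12v^\top Jv. \tag{9}$$
For a $v$ attaining $k^*$, the sum in (9) is at most $9q+\eta k/2\le\eta k$. Hence there is a set $B$ of $\lceil k/2\rceil$ coordinates with $|\phi_j|\le2\eta$.

*Step 2: freezing a few of them preserves the gain.* Let $Q$ be a uniform $q$-subset of $B$, independent of $g$. For $g$ as in the definition of $\mathcal A$, choose a solution $z^*+v$ of (7). Then $|v|\le k$. Let $v'$ be $v$ with its coordinates in $Q$ set to zero. By (9),
$$\Delta(z^*+v')\le\Delta(z^*+v)+\sum_{j\in Q}|(Jv)_j|+\eta q/2 .$$
Since $|B\cup\operatorname{supp}v|\le2k$, we have $\|(Jv)_B\|\le\eta\sqrt k$. The sum over $Q$ therefore has mean at most $q\eta\sqrt{k/|B|}\le2\eta q$, and it is at most $40\eta q$ with probability at least $0.95$. Also $|\tau g\cdot(v-v')|\le q\tau\log s\le\eta q$.

Thus, with probability at least $0.9$ over $(Q,g)$, some $v'$ that vanishes on $Q$ satisfies
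$$z^*+v'\in\{0,1\}^s,\qquad |v'|\le k,\qquad \tau g\cdot v'-\Delta(z^*+v')\ge\gamma q/2. \tag{10}$$
Call a $q$-subset $Q\subseteq B$ *useful* if such a $v'$ exists with probability at least $0.8$ over $g$. At least half of the $q$-subsets of $B$ are useful.

*Step 3: an unlikely event.* In this step we condition on nothing. Fix a deterministic $q$-set $Q\subseteq[s]$ and a pattern $\zeta\in\{0,1\}^Q$, extended by zeros.

On the face $\{z:z_Q=\zeta\}$, differences of $H$ are determined by $J_{Q^cQ^c}$ and $f=(\xi+J\zeta)_{Q^c}$. Let $\mathcal G$ be the $\sigma$-field they generate, and let $\hat z$ maximize $H$ on this face. For $x\in\mathbb R^{Q^c}$, define
$$\Gamma(x)=\max\big\{x\cdot v+H(\hat z+v)-H(\hat z):\ v_Q=0,\ |v|\le k,\ \hat z+v\in\{0,1\}^s\big\}.$$
This function is $\mathcal G$-measurable and $\sqrt k$-Lipschitz.

Let $u$ equal $1-2\zeta$ on $Q$ and zero elsewhere, and put $Y=(Ju)_{Q^c}$. The pairs $(Y_i,f_i)$ are i.i.d. centered Gaussian and independent of $J_{Q^cQ^c}$. Their variances are $\tau^2$ and $1+|\zeta|/s$, and their covariance is $-|\zeta|/s$. Hence
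$$Y=-\alpha f+\tau'g',\qquad 0\le\alpha\le\tau^2,\qquad \tau^2-\tau^4\le\tau'^2\le\tau^2,$$
where $g'$ is standard Gaussian and independent of $\mathcal G$.

Let $\mathcal B(Q,\zeta)$ be the event that the conditional median of $\Gamma(\tau g')$ given $\mathcal G$ is at least $\gamma q/2$, while $\Gamma(\tau g')\le\gamma q/4$. Fact A.1 gives
$$\Pr(\mathcal B(Q,\zeta))\le\exp\Big(-\frac{\gamma^2qs}{32k}\Big). \tag{11}$$

*Step 4: each useful set forces this event.* Suppose that $\mathcal A$ holds, $k^*=k$, $Q$ is useful and $\zeta=z^*_Q$. Then $\hat z=z^*$, and (10) gives the condition on the median.

For each $v$ in the definition of $\Gamma$, optimality of $z^*$ gives
$$H(z^*)\ge H(z^*+v+u)=H(z^*+v)+Y\cdot v+u\cdot\phi+\tfrac12u^\top Ju .$$
Hence $\Gamma(Y)\le2\eta q+\eta q/2$. Moreover, $\|f\|\le3\sqrt s$, $\|Y\|\le3\sqrt q$ and $0\le\tau/\tau'-1\le\tau^2$. So
$$\|\tau g'-Y\|=\|\alpha f+(\tau/\tau'-1)(Y+\alpha f)\|\le4\tau^2\sqrt s.$$
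It follows that $\Gamma(\tau g')\le3\eta q+4q\sqrt{a_0}\le\gamma q/4$ for small $a_0$. Thus $\mathcal B(Q,\zeta)$ occurs.

*Step 5: counting.* On $\mathcal A\cap\{k^*=k\}$, at least $\frac12\binom{\lceil k/2\rceil}{q}$ of the $2^q\binom sq$ events $\mathcal B(Q,\zeta)$ occur. Since $q\le k/4$, Markov's inequality and (11) give
$$\Pr(\mathcal A,\ k^*=k)\le2\Big(\frac{8s}{k}\,e^{-\gamma^2s/(32k)}\Big)^q .$$
We have $s/k\ge1/a_0$, so this proves (8) when $a_0$ is small enough. ∎

### B.3 Proof of Theorem 3.3

Absorb $t$ into $\mu$. We may then assume that $t=0$, $t'=\delta\in[\delta_0,1]$ and $\|\mu\|_\infty\le2$. Let $\mathcal E$ be the event in the theorem.

*Step 1: relabel the hypercube.* For $r\in\{0,1\}^s$, put $D_r=\operatorname{diag}(1-2r)$, so that addition modulo two is $\omega\oplus r=r+D_r\omega$. Define
$$\Phi_r(J,h)=\big(D_rJD_r,\ D_r(h+Jr)\big).$$
This is a linear involution, so it preserves Lebesgue measure. The objective of $\Phi_r(J,h)$ at $\omega$ equals $H(\omega\oplus r)-H(r)$.

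Now take $r=z(0)$ and $(J^\circ,h^\circ)=\Phi_r(J,h)$. Its objective $H^\circ$ has unique maximizer $0$. Up to null sets, the map $(J,h)\mapsto(J^\circ,h^\circ,r)$ is a bijection onto
$$\{\text{pairs with unique maximizer }0\}\times\{0,1\}^s,$$
and it sends Lebesgue measure to the product of Lebesgue and counting measure. The density of $J$ is invariant under sign changes. Therefore
$$\Pr(r\mid J^\circ,h^\circ)\propto\exp\big(-\tfrac12\|D_r(h^\circ+J^\circ r)-\mu\|^2\big)=\exp\big(-\tfrac12\|h^\circ-\mu+Mr\|^2\big),$$
where $M=J^\circ+2\operatorname{diag}(\mu)$.

*Step 2: make the labels independent.* Let $V=(\|M\|^2I-M^2)^{1/2}$ and $Z=Vr+g$, where $g$ is a fresh standard Gaussian vector. Put $\mathcal F=\sigma(J^\circ,h^\circ,Z)$.

Conditioning on $Z$ multiplies the weight of $r$ by $e^{-\|Z-Vr\|^2/2}$. The quadratic terms in the exponent add up to $-\frac12\|M\|^2|r|$, which is linear in $r$. Thus
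$$\Pr(r\mid\mathcal F)\propto e^{\ell\cdot r},\qquad \ell=VZ-M(h^\circ-\mu)-\tfrac12\|M\|^2\mathbf 1 .$$
Given $\mathcal F$, the coordinates $r_j$ are independent, with means $p_j=1/(1+e^{-\ell_j})$.

If $\|J\|\le3$ and $\|\xi\|,\|g\|\le2\sqrt s$, then $\|M\|,\|V\|\le7$ and $\|\ell\|^2\le Cs$. So there is an absolute constant $c_1\in(0,1)$ for which the $\mathcal F$-measurable event
$$\#\{j:1-p_j<c_1\}\le a_0s/10 \tag{12}$$
has probability at least $1-e^{-cs}$.

*Step 3: tilt the labels.* Set
$$a=\frac{c_1a_0}{100},\qquad \nu=\frac{9q}{\delta},\qquad \theta=\frac{\nu}{as}.$$
Then $\nu\ge9q$ and $\theta^2s\le81q/(aC_1)^2$. Choose $C_1\ge1$ so large that $\theta^2s\le c_0q/2$ and $\theta\le1$.

Given $(\mathcal F,r)$, form a set $P$ by including each $j$ with $r_j=0$ independently with probability $\theta p_j$. Let $r^+=r\cup P$. Two properties follow by direct computation.

- Given $\mathcal F$, the coordinates of $r^+$ are independent with means $p_j+\theta p_j(1-p_j)$. The likelihood ratio of the law of $r^+$ to that of $r$ has second moment $\prod_j(1+\theta^2p_j(1-p_j))\le e^{\theta^2s}$.
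- Given $(\mathcal F,r^+)$, each $j\in r^+$ belongs to $P$ independently, with probability $\frac{\theta(1-p_j)}{1+\theta(1-p_j)}\ge\frac12\theta(1-p_j)$.

For any $r'\in\{0,1\}^s$, define
$$W_{r'}(\omega)=H^\circ(\omega)+\delta\sum_j(1-2r'_j)\omega_j .$$
Then $W_r(\omega)=H_\delta(\omega\oplus r)-H_\delta(r)$. Call $r'$ *rich* if some $\omega$ with $|\omega|\ge a_0s/2$ has $W_{r'}(\omega)\ge\max W_{r'}-9q$.

Apply Lemma B.3 to $H_\delta$, which is the objective of a $3$-model. Of two points at distance at least $a_0s$, one is at distance at least $a_0s/2$ from $r$. Hence $\Pr(r\text{ is not rich})\le Cse^{-c_0q}$. By Cauchy–Schwarz,
$$\Pr(r^+\text{ is not rich})\le\big(Cse^{-c_0q+\theta^2s}\big)^{1/2}\le Cse^{-cq}.$$
When $r^+$ is rich, choose a witness $\omega'$ as a function of $(\mathcal F,r^+)$.

*Step 4: compare the two objectives.* Let $\omega^*=z(\delta)\oplus r$ be the maximizer of $W_r$. Since $W_r(\omega)=W_{r^+}(\omega)+2\delta|\omega\cap P|$, we have
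$$0\le W_r(\omega^*)-W_r(\omega')\le9q+2\delta|\omega^*\cap P|-2\delta|\omega'\cap P|. \tag{13}$$

Both $\mathcal E$ and $\omega^*$ are determined by $(\mathcal F,r)$, and $|\omega^*|\le as$ on $\mathcal E$. On $\mathcal E$, the conditional mean of $|\omega^*\cap P|$ is therefore at most $\theta as=\nu$. A Chernoff bound gives
$$\Pr(\mathcal E,\ |\omega^*\cap P|>2\nu)\le e^{-\nu/3}.$$

Suppose now that $\mathcal E$ and (12) hold, $r^+$ is rich, and $|\omega^*\cap P|\le2\nu$. Then (13) gives
$$|\omega'\cap P|\le\tfrac52\nu. \tag{14}$$
It also shows that $z'=\omega'\oplus r$ is within $45q$ of the maximum of $H_\delta$. Comparing $z'$ with the maximizer of $H_{\delta+\delta_0}$ gives
$$|z'|\le|z(\delta+\delta_0)|+45q/\delta_0\le|r|+3as.$$
Here we used both conditions in $\mathcal E$, and $45q/\delta_0\le45\sqrt{qs}\le as$. Since $|z'|-|r|=|\omega'|-2|\omega'\cap r|$, we conclude that
$$|\omega'\cap r^+|\ge|\omega'\cap r|\ge\tfrac12\big(\tfrac12a_0-3a\big)s\ge a_0s/5. \tag{15}$$

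Finally, consider the event that (12) holds, $r^+$ is rich and $|\omega'\cap r^+|\ge a_0s/5$. It is determined by $(\mathcal F,r^+)$. Given $(\mathcal F,r^+)$ in this event, $|\omega'\cap P|$ is a sum of independent indicators with mean at least
$$\frac{a_0s}{10}\cdot\frac{\theta c_1}{2}=5\nu.$$
So (14) has conditional probability at most $e^{-5\nu/8}$. Adding all the exceptional probabilities gives $\Pr(\mathcal E)\le Cse^{-cq}$. ∎

## Appendix C: Proof of Lemma 3.2

Work on the event of Fact A.2(b), and write $\eta=C\sqrt{\log d/n}$ for its entrywise bound. Assumption 1 gives $\eta\le Cs^{-5}\sqrt{\log s}$. With $R$ as in (5) and $G=I+E$, best subset selection minimizes $R(w)+\lambda\|w\|_0/n$. All penalties in the lemma satisfy $\lambda\ge n/(2s)$.

*Least squares on true features.* Let $A\subseteq[s]$, $z=[s]\setminus A$ and $e_0=z/\sqrt s$. The least squares fit $w_A$ with support in $A$ has error $e=w^*-w_A=e_0+r$, where $r$ is supported on $A$ and
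$$r_A=-G_{AA}^{-1}(Ee_0+b)_A.$$
Since $\|(Ee_0+b)_A\|\le2s\eta$ and $G\succeq I/2$, we obtain
$$\|r\|\le4s\eta\le\frac1s,\qquad R(w_A)=\frac{|z|}s+e_0^\top Ee_0+2b\cdot e_0+O(s^2\eta^2). \tag{16}$$
In particular, $w_A$ has support exactly $A$, and $\|e\|\le2$.

*No other feature is selected.* The vector $Ge+b$ vanishes on $A$, and its entries outside $[s]$ have magnitude at most $3\sqrt s\,\eta$. Adding $j\ge1$ features from outside $[s]$ and refitting therefore lowers $R$ by at most $18js\eta^2$. This is less than $j/(2s)\le j\lambda/n$, so the optimal support lies in $[s]$.

Multiply the penalized objective by $-\sqrt{ns}/2$, substitute $\lambda=\lambda(t)$, and drop constants. By (16), the set of dropped features maximizes
$$-\tfrac12\sqrt{n/s}\;z^\top Ez-\sqrt n\,b\cdot z+t|z|+O\big(s^{5/2}\log d/\sqrt n\big). \tag{17}$$

*Gaussian coupling.* Consider the Gram matrix of the first $s$ rows of $X$ together with $\epsilon$. By the Bartlett decomposition, it equals $LL^\top$ for a lower triangular matrix $L$ with independent entries. Here $L_{ij}\sim N(0,1)$ for $i>j$, and $L_{jj}>0$ with $L_{jj}^2\sim\chi^2_{n-j+1}$.

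With probability at least $1-e^{-cs}$, the off-diagonal part of every row of $L$ has norm at most $2\sqrt s$, and $|L_{jj}^2-n|\le\sqrt{ns}$ for every $j$. In that case $|L_{jj}-\sqrt n|\le\sqrt s$. For indices at most $s$, it follows that
$$nE_{ij}=\sqrt nL_{ij}+O(s)\quad(i>j),\qquad nE_{jj}=L_{jj}^2-n+O(s),\qquad nb_j=\sqrt nL_{s+1,j}+O(s).$$
Define
$$J_{ij}=J_{ji}=-\frac{L_{ij}}{\sqrt s}\quad(i>j),\qquad \xi_j=-L_{s+1,j},\qquad \mu_j=-\frac{L_{jj}^2-n}{2\sqrt{ns}},$$
with $\mu_j$ truncated to $[-1,1]$. The truncation has no effect on the event above. Conditionally on $\mu$, the pair $(J,\mu+\xi)$ is a $1$-model. Uniformly in $z$ and $t$, the function (17) differs from $H_t(z)$ by at most $Cs^{5/2}\log d/\sqrt n\le s^{-9/4}$.

*The maximizers agree.* Fix $t$. If the maximizers differ, then for some coordinate $j$,
$$\Big|\max_{z_j=1}H_t(z)-\max_{z_j=0}H_t(z)\Big|\le2s^{-9/4}.$$
The expression inside the absolute value is $\xi_j$ plus a variable independent of $\xi_j$. So this event has probability at most $2s^{-9/4}$. A union bound over $s$ coordinates and $\sqrt s$ values of $t$, together with (16), completes the proof. ∎

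## Appendix D: Proof of Lemma 4.4

We find a large family of nearly uncorrelated residuals, apply the second moment method, and amplify the resulting probability by concentration.

Give $N$-tuples of vectors the inner product $\langle u,u'\rangle=N^{-1}\sum_ku_k\cdot u'_k$, and put $u_i=(u_{ki})_k$. Let $\eta>0$ be a small constant depending on $\rho$, with $4/\eta^2$ an integer. We choose $C_\rho$ after $\eta$.

*Step 1: a nearly orthogonal subfamily.* Let $M(r)$ be the largest number of the points $u_i$ in a closed ball of squared radius $r$. Since $M(0)=1$ and $M(4)=m$, some $r\in\{\eta^2,2\eta^2,\dots,4\}$ satisfies
$$M(r-\eta^2)\le\beta M(r),\qquad \beta=m^{-\eta^2/4}.$$
Take a ball attaining $M(r)$, with center $o=(o_k)_k$ and index set $I$. Note that $|I|\ge1/\beta$.

Suppose $\langle e,e\rangle\le4$. Every point $u$ of this ball with $\langle u-o,e\rangle\ge2\eta$ is within squared distance $r-\eta^2$ of $o+\eta e/2$. So at most $\beta|I|$ indices $j\in I$ have $\langle u_j-o,e\rangle\ge2\eta$.

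Let $v_{ki}$ be the component of $u_{ki}$ orthogonal to $o_k$. Apply the last observation to $e=(\pm v_{ki})_k$, with all $2^N$ choices of signs. For each $i$, all but $2^N\beta|I|$ indices $j\in I$ then satisfy
$$\sum_k|v_{ki}\cdot v_{kj}|\le2\eta N. \tag{18}$$

For fixed $k$, the vectors $u_{ki}$ with $\|v_{ki}\|<\rho/4$ have $\rho/2$-separated projections on the span of $o_k$. There are therefore at most $9/\rho$ of them. Remove these indices from $I$, for every $k$. If $C_\rho$ is large, the remaining set $I'$ has at least $|I|/2$ elements.

*Step 2: second moment.* Condition on the variables $y_k=g_k\cdot o_k/\|o_k\|$, with $y_k=0$ if $o_k=0$. Let $\mathcal K=\{k:|y_k|\le20\}$. With probability at least $3/4$ we have $|\mathcal K|\ge0.99N$. Assume that this holds.

For $k\in\mathcal K$ and $i\in I'$, the variable $g_k\cdot u_{ki}$ is conditionally Gaussian, with mean in $[-40,40]$ and standard deviation in $[\rho/4,2]$. So the event $A_{ki}=\{|g_k\cdot u_{ki}|\le0.1\}$ has conditional probability at least some $p=p(\rho)>0$. Fact A.4 gives
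$$\frac{\Pr(A_{ki}\cap A_{kj})}{\Pr(A_{ki})\Pr(A_{kj})}\le\min\Big\{\frac1p,\ 1+\frac{16|v_{ki}\cdot v_{kj}|}{\rho^2p}\Big\}.$$

Put $A_i=\bigcap_{k\in\mathcal K}A_{ki}$ and
$$W=\frac1{|I'|}\sum_{i\in I'}\frac{\mathbf 1_{A_i}}{\Pr(A_i)}.$$
Then $\mathbb EW=1$. Independence over $k$ and (18) give, for large $C_\rho$,
$$\mathbb EW^2\le e^{32\eta N/(\rho^2p)}+2\beta(2/p)^N\le2e^{32\eta N/(\rho^2p)}.$$

Let $Z$ be the minimum in the lemma. If $W>0$, then $Z\le0.02$. Since $\Pr(W>0)\ge1/\mathbb EW^2$, removing the conditioning gives
$$\Pr(Z\le0.02)\ge\tfrac38e^{-32\eta N/(\rho^2p)}. \tag{19}$$

*Step 3: amplification.* The variable $Z$ is $4/\sqrt N$-Lipschitz in $(g_k)_k$. If its median were at least $0.06$, Fact A.1 would give $\Pr(Z\le0.02)\le e^{-N/20000}$. This contradicts (19) when $32\eta/(\rho^2p)\le1/40000$ and $N$ is large. So the median is below $0.06$, and Fact A.1 gives $\Pr(Z>0.1)\le e^{-N/20000}$. ∎

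## Appendix E: Ridge regression on the same distribution

**Proposition E.1.** *Under Assumption 1, tuning the ridge penalty over $\lambda\ge0$ has $\mathbb E\,U(S)\le C/\sqrt T$.*

*Proof.* As in [1], we reparametrize the penalty. Put $\theta=n/(n+\lambda)$, $M_\theta=(1-\theta)I+\theta G$ and $u=Xy/n$. The ridge estimator is $\theta M_\theta^{-1}u$, and its derivative in $\theta$ is $M_\theta^{-2}u$.

For standard Gaussian inputs with $n\ge\max\{6d,96\}$, we have $\mathbb E\max\{1,\|G^{-1}\|\}^8\le C$ [23, Corollary 4]. Also $\|M_\theta^{-1}\|\le\max\{1,\|G^{-1}\|\}$, and $\mathbb E\|u\|^4\le C$ because $n\ge d$. By Cauchy–Schwarz, $\mathbb E\|M_\theta^{-2}u\|^2\le C$ for all $\theta\in[0,1]$. Since $\psi$ is $2$-Lipschitz and the validation inputs are isotropic, the derivative in $\theta$ of one task's validation loss has second moment at most $C$.

Let $D(\theta)$ be the empirical loss minus the expected loss. Independence of the tasks gives
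$$\mathbb E\sup_\theta|D(\theta)|\le\mathbb E|D(0)|+\int_0^1\mathbb E|D'(\theta)|\,d\theta\le\frac C{\sqrt T}.\qquad∎$$
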